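# On the Cost of Training Graph Neural Networks with Random Node Identifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Random node identifiers make message-passing graph neural networks (GNNs) universal, but with $N$ available identifiers and $n$ nodes the VC dimension grows like $N^n$. In practice the identifiers are resampled during training, in the hope of avoiding this price. We show that, for wide networks with Gaussian initial weights, the cost of such training is governed by the number of nodes that must be marked before a Weisfeiler–Leman (WL) test detects the label.

First, on a fixed finite task, stochastic gradient descent with bounded steps on the output layer of an infinitely wide network needs $\Theta(N^k)$ samples to reach a small logistic loss, where $k$ is an explicit mark number. Second, at finite width, with a smooth activation such as GELU and normalized aggregation, we prove lower bounds for training all layers with unlimited resampling. They cover gradient descent from a zero output layer and noisy gradient descent on the hinge loss.

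In particular, there are pairs of bounded-degree graphs that 3-WL distinguishes and that a polynomial-size network learns in polynomial time from Tinhofer identifiers. The same network can separate them under random identifiers. Yet both algorithms need a budget of $n^{\Omega(n)}$ when $N$ is a large polynomial, and of $\exp(\Omega(n^{1/4}))$ under relational pooling at constant depth.

## 1 Introduction

A message-passing GNN cannot separate two graphs that color refinement does not separate. The cheapest remedy is to give every node a random identifier, as in Relational Pooling (RP) [14] and Random Node Initialization (RNI) [19]. This leaves the architecture unchanged and makes it universal [3].

Pellizzoni, Schulz, Chen and Borgwardt [17] asked what this costs in samples. They showed that the VC dimension of a sufficiently expressive individualized GNN is the number of relabeled graphs. On a fixed set of $n$-node graphs, this is $\Theta(N^n)$ for a pool of $N$ identifiers. An equivariant scheme has no such overhead, which led them to recommend the Tinhofer scheme. They left open the analysis of identifiers that are resampled during training.

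Counting relabeled graphs does not tell us how such training behaves. Gradient descent might learn to ignore the identifiers long before it has seen all assignments. It might also fail to exploit them, however many it sees. We prove that both happen, and that marked WL tests explain the difference. Our contributions are the following.

- **The exact sample complexity at infinite width (Theorem 1).** On every fixed finite task, training the output layer with bounded steps takes $\Theta(N^k)$ samples, where $k$ is the mark number of the task. The result covers ReLU and GELU. For deep enough networks, $k$ is at most the number of individualizations made by the Tinhofer algorithm.
- **Polynomial sample complexity for substructure identification (Corollary 2).** In the same regime, plain RP learns any fixed connected pattern on bounded-degree graphs from polynomially many samples.
- **A barrier at finite width (Theorems 2 and 3).** Consider smooth activations, fixed depth, normalized aggregation, and width and pool polynomial in $n$. For the two gradient methods above, polynomial-time learning is possible only if 2-WL with a bounded number of marks detects the label. This holds for every balanced task, even with exact population gradients.
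- **A separation between random and equivariant identifiers (Theorem 4).** On explicit pairs of graphs, the choice of scheme changes the cost of training from polynomial to $n^{\Omega(n)}$.

### 1.1 Related work

**Node individualization** Universality and approximation rates for random features are proved in [3, 9]. The closest lower bound is due to Nerem et al. [15]. They rule out size-uniform universality for uniformly Lipschitz networks, and show that $q$ random colors can require $\exp(\Omega(n/q^{10}))$ trials. The latter obstruction is a loss of information, and it disappears with unique identifiers. Ours applies when the identifiers are unique and the network can represent the target. Their example and ours both hide a Cai–Fürer–Immerman (CFI) twist [5] in whichever block escapes the symmetry breaking. Empirically, RNI separated none of 100 CFI pairs in [4].

**Marked nodes** Hierarchies of marked WL tests were introduced to describe subgraph GNNs [16, 18]. That moments of GNNs with random inputs count substructures is shown in [12]. Here, marks measure the cost of training an ordinary GNN.

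**Wide networks** Infinite-width GNN kernels, with sample bounds for certain smooth targets, are due to Du et al. [6]. Theorem 1 is analogous to the $d^k$ law for learning degree-$k$ polynomials in dimension $d$ [8]. Expansions in the inverse width are known for fully connected networks [10, 21]. We need a remainder bound at growing order, jointly in width and pool size, and a combinatorial description of the terms.

**Hardness of gradient descent** The statistical query bounds for GNNs in [13] concern large families of targets, whereas our target is fixed. For noisy training we use the comparison with a pure-noise trajectory from Abbe and Sandon [2], which Abbe et al. [1] applied to a fixed parity under Gaussian initialization.

## 2 Preliminaries

Graphs have $n$ nodes, adjacency matrix $A$, and node labels $\lambda(v)$ from a finite set. We write $V^{(k)}$ for the $k$-tuples of distinct nodes. For $\mathbf u\in V^{(k)}$, the *marked graph* $(G,\mathbf u)$ carries mark $i$ on $u_i$ and mark $0$ elsewhere. We write $(N)_j=N(N-1)\cdots(N-j+1)$. For a function $\sigma$ and a standard Gaussian $Z$, let $\sigma_t(z)=\mathbb E\,\sigma(z+\sqrt tZ)$.

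### 2.1 The Weisfeiler–Leman and Tinhofer algorithms

We use the folklore numbering, so 1-WL is color refinement. The 2-WL algorithm colors ordered pairs of nodes by their labels, marks, equality and adjacency. It then repeatedly refines $c(u,v)$ by the multiset of all $(c(u,t),c(t,v))$. We run it jointly on all marked graphs of order $n$. The *2-WL type* of a marked graph is its multiset of stable colors.

We use two published facts. Two marked graphs have the same 2-WL type if and only if Duplicator wins the bijective game with three pebble pairs [5, 11]. Graphs that 3-WL does not distinguish receive equally many label-preserving homomorphisms from every graph of treewidth at most three [7].

The Tinhofer algorithm [20] alternates color refinement with the individualization of an arbitrary node of the first non-singleton class. We order classes by input label first. The *Tinhofer scheme* [17] uses the final node order as identifiers.

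### 2.2 Graph neural networks

An input is a pair $x=(G,\omega)$, where $\omega:V\to[N]$ is injective. A network of width $w$ has an input layer, $L_0\ge1$ message-passing layers, and a head with layers $L_0+1,\dots,L$, where $L>L_0$. With one row per node,

$$z^0_v=b^0+U_{\lambda(v)}+U'_{\omega(v)},\qquad h^l=\sigma(z^l),\qquad z^l=\mathbf 1b^l+w^{-1/2}\big(S_lh^{l-1}W^l+S'_lh^{l-1}W'^{\,l}\big).$$

For positive constants $c_l,c_l'$, the aggregation matrices are

$$(S_l,S_l')=\begin{cases}(c_lI,\;c_l'A)& l\le L_0,\\ (c_l\mathbf 1^{\top}/n,\;0)& l=L_0+1,\\ (c_l,\;0)& l>L_0+1.\end{cases}$$

The single row of a head layer is called $*$. The hidden parameters $\theta\in\mathbb R^M$ start as independent standard Gaussians. The output is $f(x)=\langle a,\phi_\theta(x)\rangle$, where $\phi_\theta(x)=(1,h^L/\sqrt w)$.

We consider two classes of activations.

- **(A1)** $\sigma$ is Lipschitz and $\sigma''$ is a nonzero finite signed measure. Examples are ReLU, tanh and GELU.
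- **(A2)** $\sigma=\tilde\sigma_{\nu^2}$ for a Lipschitz $\tilde\sigma$ and some $\nu>0$. Examples are erf and GELU, the latter being $\mathrm{ReLU}_1$ minus the standard Gaussian density.

Run the network on two inputs, stack their rows, and let $Q^l=h^l(h^l)^\top/w$. Given the earlier layers, the columns of $z^l$ are independent with law $\mathcal N(0,\Sigma^l)$, where

$$\begin{aligned}\Sigma^0_{uv}&=1+\mathbb 1[\lambda(u)=\lambda(v)]+\mathbb 1[\omega(u)=\omega(v)],\\ Q^l&=\Phi(\Sigma^l)+\zeta^l,\\ \Sigma^{l}&=\mathbf 1\mathbf 1^\top+S_lQ^{l-1}S_l^\top+S_l'Q^{l-1}S_l'^{\top}.\end{aligned}\tag{1}$$

Here $S_l,S_l'$ act blockwise, $\Phi(\Sigma)_{uv}=\mathbb E_{z\sim\mathcal N(0,\Sigma)}\,\sigma(z_u)\sigma(z_v)$, and $\zeta^l$ is the sampling fluctuation.

The limit $w\to\infty$ sets $\zeta=0$ and gives matrices $\bar\Sigma^l,\bar Q^l$. Its kernel is $\mathsf K(x,x')=1+\bar Q^L_{**'}$, where $*$ and $*'$ are the head rows of the two inputs. The *variances* $s^l_v=\bar\Sigma^l_{vv}$ depend neither on the identifiers nor on the other input.

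## 3 Random identifiers and marked nodes

**Definition 1.** For $n\le N<\infty$, the scheme $\mathrm{ID}_N$ draws a uniform injection $\omega$ each time a graph is presented. The scheme $\mathrm{ID}_\infty$ replaces the vectors $U'_{\omega(v)}$ by fresh standard Gaussian vectors.

The case $N=n$ is RP. Larger finite $N$ gives one-hot RNI conditioned on having no collision. The case $N=\infty$ is RNI with $w$ Gaussian channels.

We attach two integers to a task. The first uses color refinement with the variances as extra labels. On $(G,\mathbf u)$, let $\chi^0(v)$ consist of the label and mark of $v$, and set

$$\chi^l(v)=\big(\chi^{l-1}(v),\{\!\{\chi^{l-1}(u):u\sim v\}\!\},s_v^l\big)\qquad(1\le l\le L_0).$$

The *type* of $(G,\mathbf u)$ is $\mathrm{tp}(G,\mathbf u)=\big(\{\!\{\chi^{L_0}(v):v\in V\}\!\},\,s_*^{L_0+1}\big)$. It also serves as the color $\chi^l(*)$ in every head layer.

**Definition 2.** Let $\mathcal G$ be a finite set of non-isomorphic graphs of order $n$, with classes $y_G\in\{\pm1\}$. Its *mark number* is the least $k$ for which some real function $g$ satisfies
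$$y_G\sum_{\mathbf u\in V^{(k)}}g(\mathrm{tp}(G,\mathbf u))>0\qquad\text{for all }G\in\mathcal G.$$

We always have $k\le n$, because a fully marked graph is determined by its type. The second integer does not depend on the architecture.

**Definition 3.** Let $\mu_+,\mu_-$ be distributions on graphs of order $n$. Their *index* $\iota$ is the least $j$ such that the 2-WL type of $(G,\mathbf u)$, with $\mathbf u$ uniform in $V^{(j)}$, has different laws under $G\sim\mu_+$ and $G\sim\mu_-$.

## 4 Bounds on the cost of training

Proofs are given in Appendices B and C.

### 4.1 Sample complexity at infinite width

Let $\ell(s)=\log(1+\mathrm e^{-s})$. The *risk* of $f$ is $\mathbb E\,\ell(y_Gf(G,\omega))$, where $G$ follows a distribution $\mathcal D$ and $\omega$ is a single fresh draw. At infinite width, stochastic gradient descent (SGD) on the output layer is

$$f_0=0,\qquad f_{t+1}=f_t-\eta_t\,y_t\,\ell'(y_tf_t(x_t))\,\mathsf K(x_t,\cdot),$$

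with one fresh sample $(x_t,y_t)$ per step. Let $\kappa=\max_x\mathsf K(x,x)$, which does not depend on $N$.

**Theorem 1.** *Assume (A1). Fix an architecture, a task $\mathcal G$ with mark number $k$, a distribution $\mathcal D$ on $\mathcal G$, and $0<\epsilon\le\min_G\mathcal D(G)/4$. Use $\mathrm{ID}_N$ with $N<\infty$.*

1. *With $\eta_t=1/\kappa$, the average of the first $T=O(N^k)$ iterates has expected risk at most $\epsilon$. The implied constant depends on the fixed data, but not on $N$.*
2. *If $k\ge1$, $0\le\eta_t\le\eta$ and $T\le(N/n^2)^k/(2\eta\kappa)$, then every convex combination of $f_0,\dots,f_T$ has risk greater than $\epsilon$.*

Two inputs interact in the kernel only through the identifiers they share, and a shared identifier acts as a mark. The task requires $k$ shared identifiers, an event of probability $\Theta(N^{-k})$.

**Corollary 1.** *Let $L_0\ge2n$. If the Tinhofer algorithm individualizes at most $I$ nodes on each graph of $\mathcal G$, then $k\le I$. If color refinement distinguishes the graphs of $\mathcal G$ from each other, then $k=0$.*

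**Discussion** The exponent $n$ of the VC dimension is replaced by $k$. In particular, on WL-amenable graphs the number of samples stays bounded as the pool grows.

### 4.2 Substructure identification

For local tasks we can also control the dependence on $n$.

**Corollary 2.** *Fix a connected pattern with $k$ nodes, a degree bound, a label set, $\epsilon\in(0,1)$, and a ReLU or GELU architecture with $L_0\ge k$. Let $y_G$ indicate whether $G$ contains the pattern, either as a subgraph or as an induced subgraph. For every distribution on such graphs of order $n$ and every finite $N\ge n$, the averaged SGD of Theorem 1 reaches expected risk $\epsilon$ from $O\big(n^2\max(N,n^2)^k\big)$ samples.*

For RP this is $O(n^{2k+2})$, and no ego-networks need to be extracted.

### 4.3 Lower bounds at finite width

Let the two classes be equally likely, with distributions $\mu_+$ and $\mu_-$. We write $\mathbb E_\pm$ for expectation over $G\sim\mu_\pm$ and its identifiers, and define the *feature gap*

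$$D(\theta)=\mathbb E_+\phi_\theta(x)-\mathbb E_-\phi_\theta(x).$$

Assume (A2). Let $B\ge4$ bound $1/\nu$, $|\sigma(0)|$ and the Lipschitz constant of $\tilde\sigma$. Let it also bound the row sums of $S_l,S_l'$ and the variances $s_v^l$ on all graphs of the task. Put $\Lambda=B^{30L}$.

**Theorem 2.** *Use $\mathrm{ID}_N$ with $n\le N\le\infty$ on a task of index $\iota$. Let $p$ be an integer with $1\le p<\iota/3$, and suppose that*
$$\gamma:=\frac{\Lambda p^4}{\min(N,\sqrt w)}\le1.$$
*Then, for standard Gaussian $\theta$,*
$$\mathbb E\|D(\theta)\|^2\le\Lambda n^2\gamma^{\,p+1}.$$

The proof expands (1) in the shared identifiers and in the entries of $\zeta$. A shared identifier costs a factor of about $1/N$ and marks one node. An entry of $\zeta$ costs about $1/\sqrt w$ and marks at most two nodes. Everything else is determined by 2-WL, so the terms of low order cancel between the classes.

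We now train all layers on the risk $\mathcal R=\frac12\mathbb E_+\ell(f)+\frac12\mathbb E_-\ell(-f)$, which corresponds to unlimited resampling. We consider two algorithms.

- **GD.** The loss is convex, and both $\ell$ and $\ell'$ are 1-Lipschitz, as for the logistic loss. We start from $a_0=0$ and run gradient descent with separate step sizes for $a$ and $\theta$. The step size for $a$ obeys the stability condition $\eta_t\,\mathbb E_x\|\phi_{\theta_t}(x)\|^2\le2$.
- **Noisy GD.** The loss is $\ell(s)=\max(0,1-s)$, and the output has the mean-field scale $f=w^{-1/2}\langle a,\phi_\theta\rangle$. The vector $\Theta=(a,\theta)$ starts standard Gaussian. With fresh standard Gaussian vectors $Z_t$,
$$\Theta_{t+1}=\sqrt{1-\tau^2}\,\Theta_t-\eta_t\nabla\mathcal R(\Theta_t)+\tau Z_t.$$

A run has *budget* $T$ if it makes at most $T$ steps, its step sizes lie in $[0,T]$, and $\tau\in[1/T,1]$. Each gradient may be exact or may carry an error of norm at most $T^{-16}$, chosen before $Z_t$ is drawn.

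**Theorem 3.** *There is $\Gamma=(BMn)^{O(L)}$ with the following property. Under the hypotheses of Theorem 2, let*
$$\Gamma\le T\le(\Lambda n^2\gamma^{\,p+1})^{-1/64}.$$
*Then, with probability at least $1-1/T-\mathrm e^{-M/2}$, a run of either algorithm with budget $T$ has risk at least $\ell(0)-1/T$ at every iterate. For noisy GD, the expected accuracy after any fixed number of steps within the budget is at most $1/2+1/T$.*

**Discussion** Fix $B$ and $L$, and suppose that $M\le n^{O(1)}$ and $\min(N,w)\ge n^{\Omega(1)}$. If $\iota\to\infty$ along a sequence of tasks, then $p$ can be any constant. Hence no polynomial budget improves noticeably on the constant predictor.

### 4.4 Separating random from equivariant identifiers

Take $m$ copies of $K_4$ and join them by $m-1$ disjoint bridges along a balanced binary tree. Given bits $q_b$ on the vertices of this base graph, build $\mathrm{CFI}(q)$ as follows [5].

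- Each base edge $e$ gives two adjacent *edge nodes* $e^0,e^1$, both labeled $e$.
- Each base vertex $b$ gives a *middle node* $(b,\beta)$, labeled $b$, for every bit vector $\beta=(\beta_e)_{e\ni b}$ of parity $q_b$. This node is adjacent to $e^{\beta_e}$ for each $e\ni b$.

Order the labels so that the edges outside a fixed spanning tree come first. Let $G_m=\mathrm{CFI}(0)$, and let $H_m$ have exactly one nonzero bit $q_b$. Both graphs have $n=38m-10$ nodes, degree at most $9$, and diameter $O(\log n)$.

The task is to distinguish $G_m$ from $H_m$. We use GELU with $c_l=1/2$, $c_l'=1/18$ and $L_0\ge2$.

**Theorem 4.** *The pair $(G_m,H_m)$ is distinguished by 3-WL and has index $\iota\ge m$. For every $C$ there is $C'$ such that the following hold for large $n$, whenever $L\le C\log n$, $n^{C'}\le w\le n^{O(1)}$ and $n\le N\le n^{O(1)}$.*

1. *Some polynomially bounded weights classify both graphs with margin $\log n$ under every assignment of identifiers.*
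2. *The Tinhofer scheme gives only one input per graph, up to isomorphism. With these inputs, GD on the output layer reaches any fixed positive logistic risk in $n^{O(1)}$ steps, with probability $1-o(1)$.*
3. *With $\mathrm{ID}_N$ for $N\ge n^{C'}$, or with $\mathrm{ID}_\infty$, the conclusion of Theorem 3 holds for all budgets from $\Gamma$ up to $n^{\Omega(n)}$.*
4. *If $L$ is constant, then with any $\mathrm{ID}_N$, including RP, it holds for all budgets from $\Gamma$ up to $\exp(\Omega(n^{1/4}))$.*

**Discussion** By the first two items, the failure comes from training with random identifiers and not from a lack of capacity. For polynomial $N$, the third item matches the VC bound $N^n$ up to the constant in the exponent, although resampling is unlimited. Within these budgets, a universal model fails on a task that a fixed level of the WL hierarchy solves.

## 5 Conclusion

Random identifiers remove the WL hierarchy from the expressivity of GNNs. In the regimes studied here, a marked version of the hierarchy reappears in the cost of training. Tasks that need few marks are much cheaper than the VC dimension suggests. Tasks of large index remain hard under any amount of resampling, even when equivariant identifiers make them easy.

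## A Limitations

Theorem 1 concerns the output layer at infinite width, and the constant in its upper bound depends on the task. Theorems 2–4 do not cover exact ReLU or low-dimensional continuous identifiers, and their constants are meaningful only asymptotically. They also do not cover adaptive optimizers or small-batch SGD. Except for noisy GD, our lower bounds concern the loss and not the sign of the output. We do not determine the exact exponent at finite width.

## B Definitions and lemmas

### B.1 Lemmas for Sections 4.1 and 4.2

Let $\mathcal H_0$ be a Hilbert space with an orthonormal basis consisting of $e_\circ$, a vector $e_\lambda$ for each label, and a vector $e_i$ for each mark $i\ge1$. Put $e_0=0$. Let $g_l$ be an isonormal Gaussian process on $\mathcal H_l$, and let $\mathcal H_{l+1}=\mathbb R\oplus L^2(g_l)\oplus L^2(g_l)$. On a marked graph define

$$\rho^0_v=e_\circ+e_{\lambda(v)}+e_{\mathrm{mark}(v)},\qquad \psi^l_v=\sigma_{t^l_v}\big(g_l(\rho^l_v)\big),\qquad \rho^{l}_v=\big(1,(S_l\psi^{l-1})_v,(S'_l\psi^{l-1})_v\big),$$

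where $t_v^l=s^l_v-\|\rho^l_v\|^2$.

**Lemma 1.** *Under (A1), we have $t_v^l\ge0$ and the following.*

*(a) If $(G,\omega)$ and $(H,\omega')$ share exactly the identifiers $\omega(u_i)=\omega'(v_i)$, $i\le j$, then their kernel value is $1+\langle\psi^L_*(G,\mathbf u),\psi^L_*(H,\mathbf v)\rangle$.*

*(b) The vector $\psi^l_v$ depends only on $\chi^l(v)$. In each layer, the vectors of distinct colors are linearly independent. For $l\le L_0$, this holds across graphs of all orders.*

*(c) For ReLU and GELU and $l\le L_0$, every linear functional of $\frac1n\sum_v\psi_v^l$ equals a linear functional of $\psi_*^L$ whose norm is larger by a factor of at most $\prod_{j>l}(2/c_j)$.*

*Proof.* (a) We show by induction that $\bar\Sigma^l-\mathrm{Gram}(\rho^l)$ is positive semidefinite (PSD) and block diagonal with respect to the two inputs. For $l=0$, it is the diagonal indicator of the unmarked nodes.

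Given the claim, realize $z\sim\mathcal N(0,\bar\Sigma^l)$ as $z_v=g_l(\rho_v^l)+z_v'$, where $g_l$ and the two blocks of $z'$ are independent. Then $t_v^l=\operatorname{Var}z'_v\ge0$ and $\psi_v^l=\mathbb E[\sigma(z_v)\mid g_l]$. Hence
$$\bar Q^l-\mathrm{Gram}(\psi^l)=\mathbb E\operatorname{Cov}(\sigma(z)\mid g_l)$$
is PSD and block diagonal. Recursion (1) passes the claim to the next layer, and the off-diagonal entry in layer $L$ gives (a).

(b) By the induction hypothesis and $c_l,c_l'>0$, the color $\chi^l(v)$ and the pair $(\rho_v^l,t_v^l)$ determine each other. This is immediate for $l=0$.

Independence now follows from the classical argument for ridge functions. Group a vanishing linear combination by the distinct vectors $\rho_j$. By continuity,
$$\sum_jF_j(\langle z,\rho_j\rangle)=0\quad\text{for all }z\in\operatorname{span}\{\rho_j\},\qquad F_j=\sum_t\beta_{jt}\sigma_t.$$
The $\rho_j$ have first coordinate $1$, so no two are parallel. Fix $j$. For each $i\ne j$, differentiate distributionally in a direction orthogonal to $\rho_i$ but not to $\rho_j$. This shows that $F_j$ is a polynomial. Since $F_j''$ is also a finite measure, it vanishes.

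Taking Fourier transforms gives $\widehat{\sigma''}(u)\sum_t\beta_{jt}\mathrm e^{-tu^2/2}=0$. The first factor is nonzero on an interval, so all $\beta_{jt}$ vanish.

(c) The function $\sigma_t(z)-z/2$ is even. Therefore $\langle\psi_v^j,g_j(e)\rangle=\frac12\langle\rho_v^j,e\rangle$ for all $e\in\mathcal H_j$. Apply this to the second component of $\rho^j$ for $j=l+1,\dots,L$. ∎

Let $\bar\psi_k(G)$ be the average of $\psi^L_*(G,\mathbf u)$ over $V^{(k)}$. Two independent injections into $[N]$ share exactly $k$ values with probability
$$\pi_k(N)=\binom nk\frac{(n)_k\,(N-n)_{n-k}}{(N)_n}.$$

**Lemma 2.** *Let $\mathcal G$ be a finite set of graphs of order $n$, and let $\max(N,2n)\le N'<\infty$. For every vector $e$, there is $f^*$ in the reproducing kernel Hilbert space of $\mathsf K$ such that*
$$f^*(G,\omega)=\langle e,\bar\psi_k(G)\rangle\ \text{ for all }G\in\mathcal G\text{ and all injections }\omega:V\to[N],\qquad\|f^*\|^2\le\|e\|^2/\pi_k(N').$$

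*Proof.* Let $\bar{\mathsf K}_N(G,H)=\mathbb E_{\omega'}\mathsf K((G,\omega),(H,\omega'))$. By symmetry of the pool, this does not depend on $\omega$. Thus $c^\top\bar{\mathsf K}_Nc$ is the squared norm of
$$f_c=\sum_Hc_H\,\mathbb E_{\omega'}\mathsf K(\cdot,(H,\omega')).$$

A uniform injection into $[N']$ is a uniform injection into a uniform $N$-subset. Convexity of the squared norm therefore gives $\bar{\mathsf K}_N\succeq\bar{\mathsf K}_{N'}$.

Given $j$ shared identifiers, listed in random order, the two marked tuples are independent and uniform. By Lemma 1(a),
$$\bar{\mathsf K}_{N'}(G,H)=1+\sum_j\pi_j(N')\langle\bar\psi_j(G),\bar\psi_j(H)\rangle.$$
Put $t_G=\langle e,\bar\psi_k(G)\rangle$. By Cauchy–Schwarz, $(c^\top t)^2\le\|e\|^2\pi_k(N')^{-1}c^\top\bar{\mathsf K}_Nc$ for every $c$. Hence $t=\bar{\mathsf K}_Nc$ for some $c$. For this $c$, the same inequality bounds $\|f_c\|^2=c^\top t$ as required. ∎

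The next lemma is a standard regret bound.

**Lemma 3.** *Suppose that $yf^*(x)\ge\log(4/\epsilon)$ on all inputs. Run stochastic or exact gradient descent from $0$ on the logistic loss, in a kernel bounded by $\kappa$, with step $1/\kappa$. If $T\ge2\kappa\|f^*\|^2/\epsilon$, then the mean of the expected risks of the first $T$ iterates is at most $\epsilon$.*

*Proof.* Let $\ell_t$ be the objective at step $t$. Convexity and $\ell'^2\le\ell$ give
$$\|f_{t+1}-f^*\|^2\le\|f_t-f^*\|^2-\kappa^{-1}\ell_t(f_t)+2\kappa^{-1}\ell_t(f^*).$$
Sum over $t$, take expectations, and use $\ell_t(f^*)\le\epsilon/4$. ∎

### B.2 Lemmas for Section 4.3

Fix an integer $p\ge1$ and two graphs $G,H$ of the task. Put
$$r=B^{-15L}p^{-2},\qquad\delta=\frac1{r\sqrt w},$$
and assume $\delta\le r$. Note that $\delta/r=\Lambda p^4/\sqrt w$.

We regard (1) as a function of two sets of variables. In $\Sigma^0$, replace the identifier term by $\left(\begin{smallmatrix}I&\Pi\\ \Pi^\top&I\end{smallmatrix}\right)$, where $\Pi$ ranges over the set $\mathcal C$ of $n\times n$ matrices of operator norm at most one. Actual identifiers give the matrix $\Pi_J$ of a partial matching $J$ between $G$ and $H$. Also replace each $\zeta^l_{uv}=\zeta^l_{vu}$ by a variable $\xi^l_{uv}$. At $\xi=0$ and $\Pi\in\mathcal C$, every $\Sigma^l$ is PSD with diagonal entries $s_v^l\le B$.

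For a function $F(\Pi,\xi)$ analytic near $\mathcal C\times\{0\}$, define the majorant norm
$$\|F\|_r=\sum_\alpha\frac{r^{|\alpha|}}{\alpha!}\sup_{\Pi\in\mathcal C}|\partial^\alpha F(\Pi,0)|,$$
where $\alpha$ ranges over multi-indices in all entries of $\Pi$ and $\xi$. Let $[F]$ be the same sum without the term $\alpha=0$. The norm is submultiplicative by the Leibniz rule.

*Truncation* discards the terms of degree greater than $p$ in $\xi$, and does not increase the norm. If $\|\xi\|_\infty\le rX$ with $X\le1$, the discarded terms sum to at most $\|F\|_rX^{p+1}$ in absolute value.

For a multi-index $\alpha$ in the variables of layer $l$, let $\mathsf m_\alpha(\Sigma^l)$ be the conditional expectation of $(\zeta^l)^\alpha$ given the earlier layers.

**Lemma 4.** *All entries satisfy $\|Q^l_{uv}\|_r\le5B^4$, and $\|\mathsf m_\alpha(\Sigma^l)\|_r\le\delta^{|\alpha|}$ for $|\alpha|\le p$. When the actual fluctuations on which these functions depend are at most $r$ in absolute value, their Taylor series in $\xi$ sum to their actual values.*

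*Proof.* For a $k\times k$ covariance $\Sigma$, let $\Psi_k(\Sigma)=\mathbb E\prod_{i\le k}\sigma(z_i)$. This is the integral of $\prod_i\tilde\sigma(z_i)$ against the density of $\mathcal N(0,\Sigma+\nu^2I)$, so it extends analytically to all $\Sigma\succ-\nu^2I$. By the heat equation, its $j$-th Taylor term at a PSD matrix $\Sigma$, in a symmetric direction $\Xi$, is
$$\frac1{2^jj!}\,\mathbb E\Big(\sum_{a,b}\Xi_{ab}\partial_a\partial_b\Big)^j\prod_i\sigma(z_i).$$

We have $|\sigma(z)|\le B(1+|z|)$. Gaussian integration by parts gives $|\sigma^{(i)}|\le B^i\sqrt{i!}$ for $i\ge1$. Suppose that the diagonal of $\Sigma$ is at most $B$. Hölder's inequality and $\sqrt{(2j)!}\le2^jj!$ then show that the Taylor series is dominated coefficientwise by
$$(B^2\sqrt k)^k\sum_{j\ge0}\Big(B^2\sum_{a,b}\Xi_{ab}\Big)^j.\tag{2}$$
Consequently, if $[\Sigma_{ab}]\le u$ for all entries and $B^2k^2u\le1/2$, then
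$$\|\Psi_k(\Sigma)\|_r\le2(B^2\sqrt k)^k,\qquad[\Psi_k(\Sigma)]\le2(B^2\sqrt k)^kB^2k^2u.\tag{3}$$

We claim that $[\Sigma^l_{uv}]\le B^{11l}r$. This holds for $l=0$. For $l\le L$, it implies the condition of (3) for all $k\le2p$. Applying (3) with $k=2$ gives $[Q^l_{uv}]\le(16B^6+1)B^{11l}r$. Passing to $\Sigma^{l+1}$ multiplies this by at most $2B^2$, which proves the claim. It also follows that $\|Q^l_{uv}\|_r\le4B^4+r\le5B^4$.

Each $\zeta^l_{uv}$ is an average of $w$ centered terms, one per neuron, and the neurons are conditionally independent. Let $|\alpha|=j$ and expand the product. Only partitions of the $j$ factors with no singleton block contribute. There are at most $j^j$ of them, each with weight at most $w^{-j/2}$. Expanding the centerings turns each partition into $2^j$ products of at most $j$ functions $\Psi_k$, whose orders sum to $2j$. By (3),
$$\|\mathsf m_\alpha(\Sigma^l)\|_r\le w^{-j/2}j^j4^j(2B^4j)^j=(8B^4j^2/\sqrt w)^j\le\delta^j.$$

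For the last assertion, use induction on the layer. The actual $\Sigma^l$ and $\bar\Sigma^l$ are PSD and differ entrywise by at most $B^{11l}r$. Each $\Psi_k$ is analytic along the segment between them. By (2), its Taylor series along that segment has radius at least two, so it sums to the actual value. Absolute convergence justifies substituting the series for $\Sigma^l$. ∎

For actual identifiers, let $X=r^{-1}\max\big(\delta,\max_{l,u,v}|\zeta^l_{uv}|\big)$.

**Lemma 5.** *We have $\mathbb EX^{p+1}\le7Ln^2(\delta/r)^{p+1}$ and $\|Q^L_{**}\|_{L^{2p}}\le108B^{8L+2}$. If $X>1$, every entry of $Q^L$ is at most $B^{12L}X$ in absolute value.*

*Proof.* Let $q=2p$, so that $q^2\le\sqrt w$. Let $t_l=\max_v\|\Sigma^l_{vv}\|_{L^q}$, so that $t_0=3$. Every diagonal entry of $\Sigma^l$ is at least one.

Conditionally on $\Sigma^l$, the centered variable $\sigma(z_u)\sigma(z_v)-\Phi(\Sigma^l)_{uv}$ has $L^q$ norm at most $16B^2q(\Sigma^l_{uu}+\Sigma^l_{vv})$. The partition count from Lemma 4 therefore gives
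$$\|\zeta^l_{uv}\|_{L^q}\le32B^2q^2t_l/\sqrt w.$$
Since $\Phi(\Sigma^l)_{vv}\le4B^2\Sigma^l_{vv}$ and $Q^l$ is PSD, every entry of $Q^l$ has $L^q$ norm at most $36B^2t_l$. Thus $t_{l+1}\le1+72B^4t_l\le B^8t_l$.

It follows that $t_l\le3B^{8l}$ and $\|\zeta^l_{uv}\|_{L^q}\le\delta$. There are at most $6Ln^2$ fluctuation entries and $p+1\le q$, which gives the first two claims.

If $X>1$, use the pointwise bound $\max|Q^l_{uv}|\le4B^2\max\Sigma^l_{vv}+X$. By induction, $\max\Sigma_{vv}^l\le3B^{8l}X$, and the last claim follows. ∎

We now integrate out the fluctuations one layer at a time. We keep their variables as a record of the nodes involved. Let $F_L$ be the truncation of $Q^L_{**'}(\Pi,\xi)$. For $l=L,\dots,0$, write $F_l=\sum_\alpha F_{l,\alpha}(\xi^l)^\alpha$ with $F_{l,\alpha}$ free of $\xi^l$, and let $F_{l-1}$ be the truncation of
$$\sum_\alpha F_{l,\alpha}\;\delta^{-|\alpha|}\,\mathsf m_\alpha(\Sigma^l)\,(\xi^l)^\alpha.\tag{4}$$
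By Lemma 4, each $F_l$ and each series (4) has norm at most $5B^4$. Define $\tilde K(\Pi)=F_{-1}(\Pi,\delta\mathbf 1)$.

**Lemma 6.** *For identifiers with matching $J$,*
$$\big|\mathbb E_\theta Q^L_{**'}-\tilde K(\Pi_J)\big|\le B^{17L}n^2(\delta/r)^{p+1}.$$

*Proof.* Let $Y_l$ be the value of $F_l$ at $\Pi_J$, with $\xi^j=\zeta^j$ for $j\le l$ and all later variables equal to $\delta$. Thus $Y_{-1}=\tilde K(\Pi_J)$.

If $X\le1$, the truncation bound gives $|Q^L_{**'}-Y_L|\le5B^4X^{p+1}$. If $X>1$, then $|Y_l|\le5B^4X^p$ for every $l$. Together with Lemma 5, this gives $|Q^L_{**'}-Y_L|\le B^{13L}X^{p+1}$ in both cases.

Next consider the event that all fluctuations before layer $l$ are at most $r$ in absolute value. On this event, the conditional expectation of $Y_l$ given the earlier layers is the value of (4) at $(\zeta^{<l},\delta\mathbf 1)$, and $Y_{l-1}$ is its truncation. Off this event we have $X>1$, and the bound $5B^4X^p$ applies to both variables. Hence
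$$|\mathbb EY_l-\mathbb EY_{l-1}|\le10B^4\,\mathbb EX^{p+1}.$$
Sum the $L+2$ errors and apply Lemma 5. ∎

**Lemma 7.** *Fix $H$, and suppose that $3p<\iota$. For every $j\le p$, the sum of $\tilde K(\Pi_J)$ over all matchings $J$ of size $j$ has the same expectation under $G\sim\mu_+$ and $G\sim\mu_-$.*

*Proof.* Fix distinct nodes $v_1,\dots,v_j$ of $H$. Consider a marked graph $(G,\mathbf u)$ with at least $j$ marks, and match $u_i$ to $v_i$ for $i\le j$. Set to zero every variable that has an unmarked node of $G$ as an endpoint. Name the remaining variables by marks instead of nodes of $G$. For $l\le L_0$, we claim the following about the entries of $\Sigma^l$ and $Q^l$, as power series in these variables.

- For $u,u'$ in $G$, the entry at $(u,u')$ is determined by the 2-WL color of $(u,u')$.
- For $u$ in $G$ and $v$ in $H$, the entry at $(u,v)$ is determined by $v$ and the color of $(u,u)$.
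- Entries within $H$ do not depend on $G$.

These statements hold for $\Sigma^0$. They survive the application of $\Phi$ and the addition of $\xi^l$, because the color of a pair determines the marks and diagonal colors of its endpoints. They survive multiplication by the adjacency matrices, because the coloring is stable. Pooling sums over color classes, so all entries in the head are determined by the 2-WL type of $(G,\mathbf u)$.

Setting variables to zero commutes with products and truncation. For a surviving monomial $(\xi^l)^\alpha$, the factor $\mathsf m_\alpha$ reads only entries among marked nodes and nodes of $H$, or among head rows. Hence the restricted polynomial $F_{-1}$ is determined by the 2-WL type as well.

Now return to the unrestricted $F_{-1}$. Group its monomials by the exact set of unmatched nodes of $G$ that they involve. Such a set has $t\le2p$ nodes. Listing it after the matched nodes, in each of its $t!$ orders, gives
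$$\sum_{|J|=j}\tilde K(\Pi_J)=\sum_{v_1<\dots<v_j}\ \sum_{t\le2p}\frac1{t!}\sum_{\mathbf u\in V^{(j+t)}}C_{\mathbf v,t}\big(\text{2-WL type of }(G,\mathbf u)\big)$$
for functions $C_{\mathbf v,t}$ that do not depend on $G$. The claim follows because $j+t\le3p<\iota$. ∎

## C Missing proofs

### C.1 Proofs from Sections 4.1 and 4.2

**Proof of Theorem 1.** For the upper bound, take $g$ from Definition 2. By Lemma 1(b), some vector $e$ satisfies $\langle e,\psi_*^L(G,\mathbf u)\rangle=g(\mathrm{tp}(G,\mathbf u))$ on the finitely many types that occur. Rescale it so that $y_G\langle e,\bar\psi_k(G)\rangle\ge\log(4/\epsilon)$ for all $G$. This choice does not depend on $N$.

With $N'=\max(N,2n)$, we have $\pi_k(N')=\Omega(N^{-k})$. Lemmas 2 and 3, and convexity of the risk, give the claim.

For the lower bound, the histograms of types with $k-1$ marks are not strictly separable. By Gordan's theorem of the alternative, some nontrivial nonnegative combination of the histograms, signed by $y_G$, vanishes. All histograms have the same total mass. Hence there are distributions $\mu_\pm$ on the two classes with equal laws of types with $k-1$ marks. Forgetting marks shows that the laws also agree for fewer marks.

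Fix an input $x'$ and draw $x=(G,\omega)$. The set of nodes of $x'$ whose identifiers occur in $x$ has a law independent of $G$. Given this set, the corresponding tuple in $G$ is uniform. By Lemma 1, all cases with fewer than $k$ shared identifiers cancel between $\mu_+$ and $\mu_-$. Thus
$$|\mathbb E_+\mathsf K(x',x)-\mathbb E_-\mathsf K(x',x)|\le2\kappa\binom nk\frac{(n)_k}{(N)_k}\le2\kappa(n^2/N)^k.$$

Since $|\ell'|\le1$, every $f$ in the statement satisfies $\mathbb E_+f-\mathbb E_-f\le1$. By Jensen's inequality, its risk under $(\mu_++\mu_-)/2$ is at least $\ell(1/2)>1/4$. Some graph therefore has expected loss above $1/4$, and the risk under $\mathcal D$ exceeds $\epsilon$. ∎

**Proof of Corollary 1.** We may assume $I\le n$. In each $G$, mark the nodes individualized by the Tinhofer algorithm, and pad this tuple to length $I$. Color refinement becomes discrete within $n-1$ rounds, and the next round records all adjacencies. The resulting type therefore occurs in no other graph of $\mathcal G$. Set $g=y_G$ on this type and $g=0$ on all types not chosen.

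For the second claim, $2n$ rounds suffice for the unmarked types to be pairwise distinct. ∎

**Proof of Corollary 2.** The color $\chi^{L_0}(v)$ determines whether $v=u_1$ and $\mathbf u$ is a copy of the pattern. Indeed, following a spanning tree of the pattern reaches each mark within $k-1$ steps, and one more round reveals its marked neighbors.

Each $s_v^l$ with $l\le L_0$ depends only on a bounded neighborhood of $v$. The possible node colors thus form a finite set independent of $n$. By Lemma 1(b), the indicator above is a linear functional of $\psi_v^{L_0}$ of norm $O(1)$. By Lemma 1(c), the number of tuples that form a copy equals $\langle e,\bar\psi_k(G)\rangle$ with $\|e\|=O(n^{k+1})$.

Let $N'=\max(N,n^2)$. For $n\ge\max(4,2k)$,
$$\pi_k(N')\ge\binom nk(n)_k\,N'^{-k}(1-2n/N')^n=\Omega\big((n^2/N')^k\big).$$
Lemma 2 realizes the count with squared norm $O(n^2N'^k)$. The constant function $1$ has norm at most one, and $\kappa=O(1)$. Apply Lemma 3 to $\log(4/\epsilon)(2\cdot\text{count}-1)$. The finitely many smaller values of $n$ affect only the constant. ∎

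### C.2 Proofs from Section 4.3

**Proof of Theorem 2.** We have $\delta/r\le\gamma\le1$, so Appendix B.2 applies. Fix the second input $(H,\omega')$. For a matching $J$, put
$$\Delta_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\tilde K(\Pi_I).$$
This is the integral over $[0,1]^J$ of the mixed derivative of $\tilde K$ in the entries of $J$, with all other entries zero. These points lie in $\mathcal C$. Since $\delta\le r$ and $\|F_{-1}\|_r\le5B^4$,
$$\sum_{|J|=j}|\Delta_J|\le5B^4r^{-j}.$$

A given matching of size $j$ is contained in the matching of shared identifiers with probability $1/(N)_j$. By Möbius inversion,
$$\mathbb E_\omega\tilde K=\sum_j\frac1{(N)_j}\sum_{|J|=j}\Delta_J.\tag{5}$$
For $N=\infty$ only the term $j=0$ is present, and the fresh Gaussian vectors are averaged together with $\theta$ in Lemma 6.

We have $(N)_j\ge(N/\mathrm e)^j$ and $\mathrm e/(rN)\le\gamma/2$. The terms of (5) with $j>p$ therefore contribute at most $5B^4\gamma^{p+1}$. For $j\le p$,
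$$\sum_{|J|=j}\Delta_J=\sum_{i\le j}(-1)^{j-i}\binom{n-i}{j-i}^2(j-i)!\sum_{|I|=i}\tilde K(\Pi_I).$$
By Lemma 7, this has the same expectation under $\mu_+$ and $\mu_-$. Combining with Lemma 6, for every second input,
$$\big|\mathbb E_+\mathbb E_\theta Q^L_{**'}-\mathbb E_-\mathbb E_\theta Q^L_{**'}\big|\le4B^{17L}n^2\gamma^{p+1}.$$
Finally, $\mathbb E\|D\|^2$ is obtained by applying $\mathbb E_+-\mathbb E_-$ to the second input as well. It is therefore at most $8B^{17L}n^2\gamma^{p+1}\le\Lambda n^2\gamma^{p+1}$. ∎

**Proof of Theorem 3.** By the chain rule, $\phi_\theta$ and its first two derivatives in $\theta$ are bounded by $(BMn(1+\|\theta\|))^{O(L)}$. For $N=\infty$, the norm of the fresh vectors is added to $\|\theta\|$. We can therefore choose $\Gamma=(BMn)^{O(L)}$, with $\Gamma\ge4$, such that:

- $\mathbb E_x\|\partial_\theta^j\phi_\theta(x)\|\le\Gamma/2$ under each class, for $j=1,2$ and $\|\theta\|\le3\sqrt M$;
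- for standard Gaussian $\Theta$, both $\mathbb E\|\nabla_\Theta f\|^4$ and $\mathbb E\|\sum_i(\theta_i\partial_iD-\partial_i^2D)\|^2$ are at most $\Gamma^2$.

Theorem 2 gives $\mathbb E\|D\|^2\le T^{-64}$. By Gaussian integration by parts and Cauchy–Schwarz,
$$\mathbb E\|\nabla D\|_F^2=\mathbb E\Big\langle D,\sum_i(\theta_i\partial_iD-\partial_i^2D)\Big\rangle\le T^{-31}.\tag{6}$$
For both algorithms, convexity of the loss gives
$$\mathcal R\ge\ell(0)-|\langle a,D(\theta)\rangle|/2.\tag{7}$$

*GD.* By Markov's inequality and Gaussian concentration, with probability at least $1-1/T-\mathrm e^{-M/2}$ we have
$$\|D(\theta_0)\|\le T^{-16},\qquad\|\nabla D(\theta_0)\|_F\le T^{-8},\qquad\|\theta_0\|\le2\sqrt M.$$
Taylor's theorem then gives $\|D\|\le T^{-15}$ on the ball of radius $T^{-8}$ around $\theta_0$.

The risk is convex and $\mathbb E_x\|\phi_\theta\|^2$-smooth in $a$. By the stability condition, the exact update of $a$ is nonexpansive. It sends $0$ to $-\eta_t\ell'(0)D(\theta_t)/2$. As long as $\theta_t$ stays in the ball,
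$$\|a_{t+1}\|\le\|a_t\|+T(T^{-15}/2+T^{-16})\le\|a_t\|+T^{-14}.$$
Hence $\|a_t\|\le T^{-13}$ and
$$\|\theta_{t+1}-\theta_t\|\le T(\Gamma\|a_t\|+T^{-16})\le2T^{-11}.$$
The total displacement is at most $2T^{-10}<T^{-8}$, so by induction the ball is never left. Now apply (7).

*Noisy GD.* Following [1, 2], compare with the reference chain in which the gradient term is omitted. Each iterate of that chain is standard Gaussian.

For such $\Theta$, the output given $\theta$ and $x$ is centered Gaussian with variance $(1+Q^L_{**})/w$. Lemma 5 gives
$$\Pr(|f|\ge1)\le\mathbb Ef^{4p}\le\big(4p\cdot109B^{8L+2}/w\big)^{2p}\le\gamma^{2p}\le T^{-64}.$$
Almost surely,
$$\nabla\mathcal R=-\frac{1}{2\sqrt w}\nabla\langle a,D\rangle+\mathbb E_{x,y}\big[\mathbb 1[yf\ge1]\,y\nabla f\big].$$
Since $\mathbb E\|\nabla\langle a,D\rangle\|^2=\mathbb E\|D\|^2+\mathbb E\|\nabla D\|_F^2$, (6) and Cauchy–Schwarz give $\mathbb E\|\nabla\mathcal R\|^2\le3T^{-31}$. With the gradient error included, the second moment is at most $8T^{-31}$.

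Apply the chain rule for relative entropy, with expectations under the reference chain:
$$\mathrm{KL}(\text{reference}\,\|\,\text{actual})\le T\cdot\frac{T^2\cdot8T^{-31}}{2\tau^2}\le4T^{-26}.$$
By Pinsker's inequality, the laws of the two trajectories are within $2T^{-13}$ in total variation.

Along the reference chain, the probability that $|\langle a,D\rangle|>1/T$ at some step is at most $(T+1)T^{-62}$. Together with (7), this proves the risk bound. The reference chain is invariant under $a\mapsto-a$, so its expected accuracy is $1/2$. This proves the accuracy bound. ∎

### C.3 Proofs from Section 4.4

**Proof of Theorem 4.** For a set $F$ of base edges, let $\varphi_F$ swap $e^0$ and $e^1$ and flip the coordinate $\beta_e$ of middle nodes, for every $e\in F$. It is an isomorphism from $\mathrm{CFI}(q)$ to $\mathrm{CFI}(q+\partial F)$, where $\partial F$ records the degree parities of $F$. The base graph is connected, so the nonzero bit of $H_m$ can be moved to any vertex.

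*Separation by 3-WL.* Subdivide each base edge once, and label each node of the result by the vertex or edge that it represents. This graph has treewidth three. A label-preserving homomorphism from it into $\mathrm{CFI}(q)$ amounts to a set $F$ with $\partial F=q$. One exists for $G_m$, and none exists for $H_m$.

*The index.* Fix the sequence of labels of a tuple $\mathbf u$ with fewer than $m$ nodes. Some copy of $K_4$ contributes no vertex label or edge label to this sequence. Move the nonzero bit of $H_m$ into that copy. The tuples with this label sequence are now the same in both graphs. It suffices to show that Duplicator wins the bijective three-pebble game on $(G_m,\mathbf u)$ and $(H_m,\mathbf u)$.

She maintains a set $F$ of edges of the copy and a vertex $t$ of the copy, with the following invariant. The map $\varphi_F$ is an isomorphism outside the middle nodes of $t$, it respects all pebbles, and no node labeled $t$ is pebbled. Initially $F=\emptyset$ and $t$ carries the nonzero bit.

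When Spoiler lifts a pebble pair, at most two pairs remain. Among the three neighbors of $t$ in the copy, there is therefore one, $t'$, such that no node labeled $t'$ or $tt'$ is pebbled. Duplicator plays $\varphi_{F\triangle\{tt'\}}$ on the middle nodes of $t$ and $\varphi_F$ elsewhere. If Spoiler pebbles a middle node of $t$, she replaces $(F,t)$ by $(F\triangle\{tt'\},t')$. The invariant is preserved and all marks are fixed. Hence $\iota\ge m$.

*Item 1.* First use ReLU. The input layer computes the indicator of middle nodes, and a channel that equals $\omega(v)$ on edge nodes and $0$ on middle nodes. The first message-passing layer *selects* $v$ if its channel exceeds the sum over its neighbors. As the values are integers, this takes two ReLUs. Exactly one node of each pair $\{e^0,e^1\}$ is selected, and no middle node is.

The second layer flags the middle nodes with no selected neighbor. Let $e^{\beta^*_e}$ be the unselected node of $e$. A base vertex $b$ has one flagged node if $\sum_{e\ni b}\beta_e^*\equiv q_b\pmod 2$, and none otherwise. Each edge is counted twice and there are $4m$ base vertices, so the number of flags has the parity of $\sum_bq_b$. The first head layer computes this parity with at most $4m+1$ ReLUs.

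Now replace each $\mathrm{ReLU}(z)$ by $\sigma(Rz)/R$, which differs from it by at most $1/R$. Carry values through the remaining layers with the identity $\sigma(z)-\sigma(-z)=z$. A polynomially large $R$ and a rescaling of the output give the claim.

*Items 3 and 4.* The row sums are at most $1/2$ and $|\sigma(z)|\le|z|$. By induction, all variances are at most $3$, so $B$ is an absolute constant. Hence $\Lambda\le n^{O(C)}$ and $\Gamma\le n^{O(\log n)}$.

For item 3, take $p=\lfloor(m-1)/3\rfloor$ and choose $C'$ so that $\gamma\le1/n$. For item 4, let $C'\ge2$ and take $p=\lfloor(n/(\mathrm e\Lambda))^{1/4}\rfloor$, so that $\gamma\le1/\mathrm e$ and $3p<m$ for large $n$. In both cases, apply Theorem 3.

*Item 2.* As long as the pair $\{e^0,e^1\}$ of some non-tree edge is unsplit, the Tinhofer algorithm individualizes a node of such a pair. Flipping the fundamental cycle of $e$ is an automorphism that swaps this pair and fixes all earlier choices. The choice is therefore immaterial up to isomorphism.

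Once all non-tree pairs are split, refinement splits everything else, starting from the leaves of the spanning tree. Indeed, if all but one of the pairs at $b$ are split, then the middle nodes of $b$ receive distinct colors, and these split the last pair. So there are only two inputs, $x_+$ and $x_-$.

Mark every node by its identifier. By Lemma 1(a), the infinite-width feature distance between the inputs is $\|\psi_*^L(x_+)-\psi_*^L(x_-)\|$. The inputs differ either in the adjacency of two identifiers $i\ne j$ or in the label of an identifier $i$.

In the first case, put $\alpha=(0,g_0(e_i),0)$ and $\alpha'=(0,0,g_0(e_j))$. In the second case, take $\alpha'=(0,g_0(e_\lambda),0)$ instead, where $\lambda$ is one of the two labels. These are orthonormal vectors in $\mathcal H_1$, and Gaussian integration by parts gives
$$\langle\psi^1_v,g_1(\alpha)g_1(\alpha')\rangle=\langle\rho_v^1,\alpha\rangle\,\langle\rho_v^1,\alpha'\rangle\;\mathbb E\,\sigma''\big(\sqrt{s_v^1}\,Z\big).$$
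For GELU,
$$\mathbb E\,\sigma''(\sqrt sZ)=\frac{2+s}{\sqrt{2\pi}\,(1+s)^{3/2}},$$
which is bounded below for $s\le3$. By the identity in the proof of Lemma 1(c), the sum of these inner products over $v$ is $\Omega(1)$ on one input and zero on the other. Lemma 1(c) then shows that the feature distance is $\Omega(4^{-L}/n)$.

At finite width, Lemmas 4 and 5 with $p=1$ show that every entry of $Q^L-\bar Q^L$ is at most $B^{13L}X$ in absolute value, and that $\mathbb EX\le\sqrt{7L}\,n\Lambda/\sqrt w$. For large enough $C'$, with probability $1-o(1)$ the two feature vectors have norm $O(1)$ and distance $\Omega(4^{-L}/n)$. Their first coordinate is $1$, so some output vector of norm $O(4^Ln)$ gives them the values $\pm1$. Lemma 3, applied to the finite-width kernel, completes the proof. ∎
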